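# A One-Inequality Proof of the Update Guarantee for Temporal Graph Embedding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal graph embeddings can be obtained from a truncated singular value decomposition (SVD) of a matrix that records node activity over time. When new data arrive, the LTGEInc algorithm of Song et al. merges two truncated SVDs instead of starting again. Its main guarantee is that, with exact truncated SVDs, one update has at most three times the optimal Frobenius error. The original proof relies on singular value inequalities for concatenated matrices. A shorter argument of Iwen and Ong treats the merge and the blocks by two different estimates. In this paper, we derive the guarantee from a single one-line inequality, which covers all three truncations in an update. The proof also works in every unitarily invariant norm. Combined with orthogonality, the same inequality gives the Frobenius factor $\sqrt{t+1}$ after $t\ge1$ updates with exact truncated SVDs, and this factor is best possible over real matrices. In particular, the sharp constant for one update is $\sqrt2$.

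## 1 INTRODUCTION

Interaction data such as messages and purchases form graphs whose edges carry timestamps. Song et al. [10] embed such a graph by factorizing a *temporal matrix*, which has one row per node and one column per period of time. As the graph grows, this matrix gains columns. Their algorithm LTGEInc keeps a rank-$d$ truncation of the old columns, truncates the new columns, joins the two results, and truncates once more.

Each truncation discards information, so the accuracy of the result needs a proof. The main theoretical result of [10], Lemma 5.2 there, bounds the error of one update by three times the error of recomputation. Its proof imports a comparison of singular values and then estimates several sums of their squares. The same bound appears earlier in Iwen and Ong [7, Lemma 2], whose proof is the simplest that we know of. It avoids singular values, but it still needs two separate arguments.

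We show that one argument suffices. Each matrix that the algorithm truncates is obtained by projecting the rows of the full temporal matrix. Projecting the optimal approximation in the same way shows that the truncation costs at most the optimal error. There are three truncations, so the factor is three.

Our contributions are the following. As in the statement of [10, Lemma 5.2], all truncated SVDs are exact.

- We prove the full guarantee from one inequality, with no comparison of singular values and no separate block estimate (Theorem 4.1). The proof carries over to all unitarily invariant norms.
- As a supplement, we show that the worst-case Frobenius factor over real matrices after $t\ge1$ updates is exactly $\sqrt{t+1}$ (Theorem 5.2). The main proof does not depend on this part.

**Roadmap.** Section 2 discusses earlier analyses, and Section 3 fixes the setting. Section 4 contains the main proof. Section 5 treats repeated updates, Section 6 compares the proofs, and Section 7 concludes.

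## 2 RELATED WORK

**Merging Truncated SVDs.** Iwen and Ong [7] prove the Frobenius factor 3 for one merge of any number of column blocks. For a hierarchy of merges, their bound grows exponentially with the depth. Charumathi et al. [1] use a similar argument in the spectral norm and obtain the factor $2^{b+1}-3$ for $b$ blocks merged in sequence. Tree-SVD [2] and LTGEInc [10] apply such merges to graph embedding. The splitting of the error into three truncation errors, which we keep, is implicit in the proof in [10].

**Projection Arguments.** It is classical that a projection cannot increase the best rank-$d$ error. Together with orthogonality of successive errors, this fact underlies Oseledets' analysis of the tensor-train SVD [9]. Orthogonality of errors is also used by Himpe et al. [6] for hierarchical merges and by Staykov [11] for appended rows or columns. Hackbusch [5] analyzes recursive truncation of block matrices. We recall a square-root-of-depth estimate in that work for matrices split in one direction, but have not been able to check its full text. We therefore claim no priority for the upper bound in Section 5. Our matching example follows a known failure of incremental SVD, in which a recurring direction is discarded each time it arrives [4].

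The tools in this paper are thus standard. The simplification comes from applying one of them to all three truncations.

## 3 PROBLEM FORMULATION

### 3.1 Preliminaries

Fix an embedding dimension $d\ge1$. Let $W_0$ be the old temporal matrix, with zero rows for nodes that have not yet appeared, and let $W_1$ contain the new columns. These are $W$ and $W_i$ in [10]. We allow them to be arbitrary real matrices with the same number of rows.

**Notations.** For a matrix $M$, let $(M)_d=U_d\Sigma_dV_d^\top$ be its SVD truncated to the $d$ largest singular values. Ties are broken arbitrarily, and all singular values are kept if there are fewer than $d$. A *projector* is a matrix $P$ with $P=P^\top=P^2$. Table 1 collects the remaining symbols.

**Table 1: Notations.**

| Notation | Description |
|---|---|
| $X=[W_0,W_1]$ | The full temporal matrix |
| $X'=[(W_0)_d,(W_1)_d]$ | The two truncated blocks, joined |
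| $\tau(M)=\lVert M-(M)_d\rVert_F$ | The error of truncating $M$ |
| $P_M=V_dV_d^\top$ | The projector that truncates $M$, so that $(M)_d=MP_M$ |

The only theorem needed for the Frobenius bounds is that of Eckart and Young [3]:

$$\tau(M)\le\|M-B\|_F\qquad\text{whenever }\operatorname{rank}B\le d. \tag{1}$$

### 3.2 Matrix Factorization for Embedding Update

We first confirm what LTGEInc computes, following [10]. Given $(W_j)_d=U_j\Sigma_jV_j^\top$ for $j=0,1$, it forms the QR factorizations

$$[U_0\Sigma_0,\,U_1\Sigma_1]=Q_AR_A,\qquad \operatorname{diag}(V_0,V_1)=Q_BR_B,$$

and then the SVD $R_AR_B^\top=U_R\Sigma_RV_R^\top$. Multiplying out gives

$$X'=(Q_AU_R)\,\Sigma_R\,(Q_BV_R)^\top .$$

Both outer factors have orthonormal columns, so this is an SVD of $X'$, and its leading $d$ terms give the output $(X')_d$. This last truncation is implicit in the pseudocode of [10] and explicit in its guarantee. The new embedding consists of the retained left singular vectors, scaled by their singular values.

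The problem is therefore to compare $\|X-(X')_d\|_F$ with the optimal error $\tau(X)$.

## 4 THE UPDATE GUARANTEE

The following theorem is the guarantee of [10, Lemma 5.2].

**Theorem 4.1.** *For $X=[W_0,W_1]$ and $X'=[(W_0)_d,(W_1)_d]$,*

$$\|X-(X')_d\|_F\le3\,\|X-(X)_d\|_F .$$

*Proof.* Let $P$ be any projector. The matrix $(X)_dP$ has rank at most $d$, and multiplying by $P$ lengthens no row. By (1),

$$\tau(XP)\le\|(X-(X)_d)P\|_F\le\tau(X). \tag{2}$$

The matrices $[W_0,0]$, $[0,W_1]$ and $X'$ all have the form $XP$, with $P=\operatorname{diag}(I,0)$, $\operatorname{diag}(0,I)$ and $\operatorname{diag}(P_{W_0},P_{W_1})$, respectively. We pass from $X$ to $(X')_d$ by truncating $W_0$, then $W_1$, then $X'$. The triangle inequality and (2) give

$$\|X-(X')_d\|_F\le\tau([W_0,0])+\tau([0,W_1])+\tau(X')\le3\,\tau(X).\qquad\square$$

**Other Norms.** The same proof gives the factor 3 in every unitarily invariant norm on matrices of the shape of $X$, including the spectral norm. Mirsky's theorem [8] states that (1) holds in every such norm. Moreover, $\|AP\|\le\|A\|$ for every $A$, because $P$ is the average of the orthogonal matrices $I$ and $2P-I$.

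## 5 A SHARP BOUND: REPEATED UPDATES

Now suppose that blocks $W_1,\dots,W_t$ arrive one after another. After $s$ updates, the full matrix is $X_s=[W_0,\dots,W_s]$, and the algorithm holds the factors of $Y_s$, where

$$Y_0=(W_0)_d,\qquad Y_s=\big([Y_{s-1},(W_s)_d]\big)_d .$$

**Example.** Let $t\ge1$ and $1/\sqrt{t+1}\le a<1$. With $e_1,\dots,e_{d+1}$ the standard basis of $\mathbb R^{d+1}$, take

$$W_0=[e_1,\dots,e_d,\,ae_{d+1}],\qquad W_1=\dots=W_t=ae_{d+1}.$$

Since $a<1$, the initial truncation and every merge keep $e_1,\dots,e_d$ and discard $ae_{d+1}$. Hence $\|X_t-Y_t\|_F=a\sqrt{t+1}$. Meanwhile, $X_tX_t^\top=\operatorname{diag}(1,\dots,1,(t+1)a^2)$ has smallest eigenvalue 1, so $\tau(X_t)=1$.

To match this example, we replace the triangle inequality by Pythagoras' theorem. The next lemma shows that a merge adds at most one to the squared approximation factor.

**Lemma 5.1.** *Let $M=[M_1,\dots,M_b]$ and $c\ge0$. Suppose that projectors $Q_1,\dots,Q_b$ satisfy $\|M_j-M_jQ_j\|_F^2\le c\,\tau(M_j)^2$ for all $j$. Then $Y=([M_1Q_1,\dots,M_bQ_b])_d$ equals $MQ$ for a projector $Q$, and*

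$$\|M-Y\|_F^2\le(c+1)\,\tau(M)^2 .$$

*Proof.* Put $P=\operatorname{diag}(Q_1,\dots,Q_b)$, so that $Y=(MP)_d$. Let $Q$ project onto the span of the retained right singular vectors of $MP$ that have nonzero singular values. These vectors lie in the range of $(MP)^\top=PM^\top$. Thus $PQ=Q$, and $Y=MPQ=MQ$.

Since $(I-P)(P-Q)=0$, the two terms of $M-Y=M(I-P)+M(P-Q)$ are orthogonal. The second term is $MP-(MP)_d$. Applying (2) to $M$, we get

$$\|M-Y\|_F^2=\sum_j\|M_j-M_jQ_j\|_F^2+\tau(MP)^2\le c\sum_j\tau(M_j)^2+\tau(M)^2 .$$

Finally, as in [7], split $(M)_d=[B_1,\dots,B_b]$ into the same column blocks as $M$. Each $B_j$ has rank at most $d$, so (1) gives

$$\sum_j\tau(M_j)^2\le\sum_j\|M_j-B_j\|_F^2=\tau(M)^2.\qquad\square$$

Iterating the lemma determines the worst case.

**Theorem 5.2.** *For all $d,t\ge1$ and all real matrices $W_0,\dots,W_t$ with the same number of rows,*

$$\|X_t-Y_t\|_F\le\sqrt{t+1}\;\|X_t-(X_t)_d\|_F .$$

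*For each $d$ and $t$, no smaller constant holds for all such matrices.*

*Proof.* We show by induction that $Y_s=X_sQ$ for some projector $Q$, and that $\|X_s-Y_s\|_F^2\le(s+1)\tau(X_s)^2$. For $s=0$, take $Q=P_{W_0}$. For $s\ge1$, apply Lemma 5.1 to $[X_{s-1},W_s]$ with $c=s$, using the projector from the previous step and $P_{W_s}$. Letting $a\to1$ in the example shows that the constant is best possible. $\square$

Taking $c=1$ and $Q_j=P_{M_j}$ in Lemma 5.1 also gives the factor $\sqrt2$ for one merge of any number of blocks, which is the setting of [7, Lemma 2].

## 6 COMPARATIVE ANALYSIS

We compare the proof of Theorem 4.1 with the two earlier proofs. All three use the triangle inequality and the basic properties of the truncated SVD.

Song et al. [10] start from the cited inequality

$$\sigma_j(X)\ge\max\{\sigma_j(W_0),\,\sigma_j(W_1),\,\sigma_j(X')\},$$

where $\sigma_j$ is the $j$-th largest singular value. They bound $\|X'-(X')_d\|_F$ by comparing tail sums of squared singular values. A second calculation expands $\|X-X'\|_F$ entry by entry, splits a square root, and compares two more tail sums. In our proof, line (2) replaces the cited inequality and all of the tail sums.

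Iwen and Ong [7] compare $X'$ with $(X)_d$ itself. They then need a second triangle inequality to return to $X$, which yields

$$\|X-(X')_d\|_F\le\tau(X)+2\|X-X'\|_F .$$

A separate argument gives $\|X-X'\|_F\le\tau(X)$, using the additivity of the squared Frobenius norm over blocks. That argument is what brings their constant down to 3. Bounding the two blocks one at a time would give 5, as it does in the spectral norm in [1].

We compare $X'=XP$ with $(X)_dP$ instead. This requires only the identity $(M)_d=MP_M$, and it removes both the second triangle inequality and the separate block argument. The proof of Iwen and Ong is already short, so the saving in length is small. The gain is that a single estimate now does all the work, and that it uses nothing specific to the Frobenius norm.

## 7 CONCLUSION AND DISCUSSION

The guarantee of LTGEInc holds because an update involves three truncations, none of which costs more than truncating the full matrix. Taking orthogonality into account gives the sharp Frobenius factor $\sqrt{t+1}$ for $t$ updates.

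Like the original guarantee, our theorems concern exact truncated SVDs and appended columns. They do not account for the error of the randomized SVD used to initialize the implementation in [10], or for deletions. Our lower bound is a worst case over real matrices, and the temporal matrices of real graphs may behave much better.
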